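# CVaR Value Iteration for MDPs: Lower Bounds and Characterization of Exact Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study exact solutions of the risk-augmented minimax equations used for Conditional Value-at-Risk (CVaR) optimization in finite Markov Decision Processes (MDPs). Ding and Feinberg solve these equations for a finite horizon by storing slopes and break-points. We show that a single number produced by this computation can be exponentially long. For every large even horizon $N$ there is a nine-state MDP, with rational data of $O(N)$ digits, whose value at risk level $1/2$ is a fraction with $2^{\Theta(N)}$ digits. Its optimal static CVaR has only $O(N)$ digits. For an infinite horizon, the value of a rational MDP with $O(n)$ states can have algebraic degree doubly exponential in $n$. We also characterize the finite-horizon values of rational instances constructible in polynomial time, with the horizon written in unary. Modulo integers, they are exactly the fractions with denominator $\mathrm{lcm}(1,\dots,2^{\mathrm{poly}})$ and numerator computable in polynomial space. Consequently, linear segments of the value function and nonzero gaps to the static optimum can be doubly exponentially small, and deciding whether the gap is zero is PSPACE-complete. These bounds concern exact computation, not approximation.

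## 1. INTRODUCTION

Risk-neutral value iteration is arithmetically simple: for rational data, the number of digits of the value grows at most linearly with the horizon. For the CVaR objective, two augmentations of the state space are in use. Bäuerle and Ott [2] add a cost threshold. Chow et al. [3], using the decomposition theorem of [11], add a risk level controlled by an adversary, called Nature. Ding and Feinberg [4] gave an exact finite-horizon algorithm for the second formulation, which represents each value function by its slopes and break-points.

In [3] and [4, Theorem 2.1] the value of this game is identified with the optimal static CVaR. Hau et al. [9] showed that the two can differ; see also [6]. Feinberg and Ding [5] then showed that the game solves a related problem, the minimization of Dynamically augmented CVaR. This paper asks how far the exact computation of the game value can be improved.

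The number of slopes is easily exponential, since $N$ coin tosses generate $2^N$ total costs. This alone does not prevent an algorithm from quickly printing the value at one risk level. The closest lower bounds we know are hardness results for other problems. Haase and Kiefer [7] proved PSPACE-completeness of a budget problem for acyclic MDPs, in which all numbers have polynomial length. Balaji et al. [1] proved EXPTIME-completeness of risk-neutral value iteration when the horizon is exponentially long. We prove unconditional exponential bounds for short horizons, and we determine which numbers occur as values.

For a bounded random cost $Z$ and a tail level $\alpha\in(0,1]$, we use the formula of [12],
$$\alpha\, CVaR_\alpha(Z)=\min_s\{\alpha s+E(Z-s)_+\}.$$

An MDP has $M$ states, finite action sets $A(x)$, transition probabilities $p(x'|x,a)$, costs $c(x,a,x')\ge0$, and a discount factor $\beta\in(0,1]$. All data are rational, and terminal costs are zero. Let $Z_N=\sum_{t<N}\beta^tc(x_t,a_t,x_{t+1})$, where $N=\infty$ is allowed if $\beta<1$. The scaled static optimum is
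$$V^{st}_N(x,\alpha)=\alpha\min_\pi CVaR_\alpha(Z_N;x,\pi),$$
where $\pi$ ranges over nonrandomized history-dependent policies.

An *instance* consists of an MDP, a state $x$, a rational $\alpha$, and a finite horizon $N$. Its size counts $N$ in unary and all other numbers in binary. Space bounds do not count the write-only output.

## 2. RISK-AUGMENTED FORMULATION AND MAIN RESULTS

The equations of [3, 4], written in terms of the next risk levels $y_{x'}$, are $V_0=0$ and
$$Q_{n+1}(x,y,a)=\max\sum_{x'}p(x'|x,a)\big[y_{x'}c(x,a,x')+\beta V_n(x',y_{x'})\big],\tag{1}$$
$$V_{n+1}(x,y)=\min_{a\in A(x)}Q_{n+1}(x,y,a).\tag{2}$$
Here $y\in[0,1]$, and Nature maximizes over $y_{x'}\in[0,1]$ with $\sum_{x'}p(x'|x,a)y_{x'}=y$. An action is *optimal* if it attains the minimum in (2).

These functions are concave, nondecreasing and piecewise linear in $y$ [4, Lemma 3.1], and they vanish at $y=0$. For $\beta<1$ they converge uniformly to functions $Q_\infty,V_\infty$ satisfying the same equations.

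THEOREM 2.1. *For every sufficiently large even $N$ there is an MDP with nine states, only one of which offers a choice (of two actions), with $\beta=1/2$ and data of $O(N)$ digits, such that:*

*(a) the reduced denominator of $V_N(x_0,1/2)$ has at least $2^{N/2-1}$ binary digits;*

*(b) the same holds for a risk level assigned by Nature's unique optimal first move;*

*(c) $V_N^{st}(x_0,1/2)$ has $O(N)$ digits.*

*Conversely, for bounded numbers of states and actions and data of $O(N)$ digits, $V_N(x,1/2)$ has at most $2^{O(N)}$ digits.*

Thus every algorithm that outputs the value as a fraction needs exponential time, however it represents functions. Every rational linear program with the same value has exponential size. Slopes, in contrast, always have polynomial length (Lemma 3.3). Propagating slopes, as proposed in [4], can therefore be exponentially more succinct than propagating exact risk levels.

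THEOREM 2.2. *For every $n$ there is an MDP with $O(n)$ states, only one of which offers a choice, with $\beta=1/2$ and data of $O(n)$ digits, such that $V_\infty(x_0,1/2)$ is algebraic of degree $2^{\Omega(2^n/n)}$, while $V^{st}_\infty(x_0,1/2)$ is rational.*

For comparison, the value of a finite discounted stochastic game with rational data has at most singly exponential degree [8].

Let $\Lambda(J)=\mathrm{lcm}(1,\dots,J)$. A family of numbers $r(w)\in[0,1)$, indexed by binary words, is called *admissible* if $r(w)=u(w)/\Lambda(2^n)$, where $n\ge1$ is an integer polynomial in $|w|$ and the integer $u(w)$ is computable in polynomial space. The integer $u(w)$ may have exponentially many digits.

THEOREM 2.3. *A family $r$ is admissible if and only if there are instances, constructible from $w$ in polynomial time, whose values $V_N(x,\alpha)$ have fractional parts $r(w)$. For an admissible family one can take $\beta=1$, integer costs, at most two actions per state, and*
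$$V_N(x_0,y)=\sigma y+I+r(w),\qquad y\in[1/4,3/4],\tag{3}$$
*where the even integer $\sigma\ge2$ and the integer $I\ge0$ are computable in polynomial time.*

COROLLARY 2.4. *(a) For all large $n$ there is an instance of size polynomial in $n$ with*
$$0<V_N^{st}(x,1/2)-V_N(x,1/2)<2^{-2^n}.$$
*In this instance $V_N(x,\cdot)$ has a maximal linear segment of length less than $2^{-2^n}$, with $1/2$ in its interior.*

*(b) It is PSPACE-complete to decide for an instance whether a given action is optimal. The same holds for deciding whether $V_N(x,\alpha)=V^{st}_N(x,\alpha)$.*

## 3. CVAR VALUE ITERATION: CONJUGATE CHARACTERIZATION

Define
$$W_n(x,s)=\max_{y\in[0,1]}\{V_n(x,y)-sy\},\qquad s\in\mathbb R,$$
and define $G_n(x,s,a)$ from $Q_n$ in the same way. These functions are convex in the *threshold* $s$, with slopes in $[-1,0]$. By concavity, $V_n(x,y)=\inf_s\{sy+W_n(x,s)\}$, and likewise for $Q_n$.

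The next lemma is standard conjugate duality. Its first identity is the integrated form of the slope propagation in [4]. We write conv for the greatest convex minorant.

LEMMA 3.1. *For finite $n$, and for $n=\infty$ if $\beta<1$,*
$$G_{n+1}(x,s,a)=\beta\sum_{x'}p(x'|x,a)\,W_n\Big(x',\frac{s-c(x,a,x')}{\beta}\Big),\qquad W_{n+1}(x,\cdot)=\mathrm{conv}\min_aG_{n+1}(x,\cdot,a).$$

*Proof.* Maximizing over $y$ removes the constraint coupling the $y_{x'}$ in (1), which gives the first identity.

The function $W_{n+1}$ is a convex minorant of every $G_{n+1}$. Conversely, let $b-ys$ be an affine minorant of all of them. Then $y\in[0,1]$ and $b\le Q_{n+1}(x,y,a)$ for all $a$. Hence $b\le V_{n+1}(x,y)$, and so $b-ys\le W_{n+1}(x,s)$. ∎

Without conv, this recursion computes $U_n(x,s)=\min_\pi E(Z_n-s)_+$ from $U_0=W_0=(-s)_+$; see [2]. Therefore $0\le W_n\le U_n$, which recovers the known inequality $V_n\le V_n^{st}$. If no choices remain after action $a$, then $Q_n(x,y,a)=y\,CVaR_y(Z_n)$. If all total costs from $x$ are at most $\bar c$, then
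$$W_n(x,s)=0\quad(s\ge\bar c),\qquad W_n(x,s)=V_n(x,1)-s\quad(s\le0).\tag{4}$$
Here $V_n(x,1)$ is the minimal expected cost.

Throughout, $z$ denotes an absorbing state with zero cost.

LEMMA 3.2. *Suppose that $x_0$ moves to $x$ with probability $1/4$ at cost $0$, and to $z$ with probability $3/4$ at cost $\sigma$. Then*
$$V_{n+1}(x_0,y)=\sigma y+\tfrac{\beta}{4}W_n(x,\sigma/\beta),\qquad y\in[1/4,3/4].$$
*If $W_n(x,\cdot)$ is differentiable at $\sigma/\beta$, then Nature's optimal move is unique, and $y_x=-\partial_sW_n(x,\sigma/\beta)$.*

*Proof.* Every $y_x\in[0,1]$ is feasible and determines $y_z$. The objective in (1) equals $\sigma y+\frac\beta4[V_n(x,y_x)-y_x\sigma/\beta]$. For a maximizer, $-y_x$ is a subgradient of $W_n(x,\cdot)$ at $\sigma/\beta$. ∎

Comparison, division with remainder, and sums and products of many integers are computable in logarithmic space [10]. On exponentially long data they therefore take polynomial space. Polynomially many such computations, all with exponentially bounded output length, can be composed in polynomial space by recomputing intermediate digits when needed.

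LEMMA 3.3. *For an instance of size $L$ there is an integer $K\le2^{\mathrm{poly}(L)}$ such that:*

*(a) $V_N^{st}(x,\alpha)$ and the slopes of $V_N(x,\cdot)$ have denominators at most $K$;*

*(b) $V_N(x,\alpha)$ is a sum of at most $(2M)^N+1$ fractions with denominators at most $K$;*

*(c) $V_N(x,\alpha)$, $Q_N(x,\alpha,a)$ and $V_N^{st}(x,\alpha)$ are computable as fractions in space $\mathrm{poly}(L)$.*

*Proof.* Choose positive integers $R,C,D\le2^{\mathrm{poly}(L)}$ such that all $c_t=R\beta^tc$, $t<N$, are integers in $[0,C/N]$, and $D$ is a common denominator of the probabilities. Put $w_t(x,s)=R\beta^tW_{N-t}(x,s/(R\beta^t))$. Then $w_N=(-s)_+$ and $w_t=\mathrm{conv}\,h_t$, where
$$h_t(x,s)=\min_a\sum_{x'}p(x'|x,a)\,w_{t+1}(x',s-c_t(x,a,x')).$$

By backward induction, $h_t$ is concave and $w_t$ is linear between consecutive integers. The slopes of $h_t$ lie in $[-1,0]$. By (4) they equal $-1$ for $s<0$ and $0$ for $s>C$. Thus $w_t=h_t$ outside $(0,C)$. At an integer $s\in(0,C)$, $w_t(x,s)$ is the least of $h_t(x,s)$ and the numbers
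$$\frac{(j-s)h_t(x,i)+(s-i)h_t(x,j)}{j-i},\qquad 0\le i<s<j\le C,\quad i,j\in\mathbb Z.\tag{5}$$
Also,
$$R\,V_N(x,y)=\min_{s\in\{0,\dots,C\}}\{sy+w_0(x,s)\}.$$

Expanding the recursion writes $w_0(x,s)$ as a sum of at most $(2M)^N$ fractions with denominators at most $(DC)^N$. Let $K$ be $R(DC)^N$ times the denominator of $\alpha$. This gives (b) and the statement on slopes. The static optimum is obtained by omitting (5), so its denominator divides $K$.

For (c), the table of the integers $(D\cdot C!)^{N-t}w_t(x,s)$, $s=0,\dots,C$, has length $2^{\mathrm{poly}(L)}$. Each table is computed from the next one in polynomial space, and there are $N$ tables. The same argument applies to $Q_N$ and $V_N^{st}$. ∎

## 4. CVAR VALUE ITERATION: LOWER BOUNDS

The first construction offers a choice between two discretizations of one uniform distribution, with $m$ and $m+1$ points. The two Q-functions cross at points with many different denominators, and a random cost paid before the decision adds these points together.

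**Construction 1: Nine-State MDP**

Input: $n\ge1$. Put $m=2^n$, $N=2n+2$, $H=2m(m+1)$ and $\beta=1/2$. The states are $x_0,u_0,u_1,d,b_0,b_1,e_0,e_1,z$. Below, $l\in\{0,1\}$.

1. From $b_0$ and $b_1$, move to $b_l$ with probability $1/2$ at cost $lm(m+1)$. From $e_0$ and $e_1$, move to $e_l$ with probability $1/2$ at cost $lm^2$.

2. At $d$, action 1 moves to $b_l$ with probability $1/2$ at cost $m+1+lm(m+1)$. Action 2 moves to $e_l$ with probability $\frac{m}{2(m+1)}$ at cost $3m+lm^2$, and to $z$ with probability $\frac1{m+1}$ at cost $m$.

3. From $u_0$ and $u_1$, move to $u_l$ with probability $1/4$ at cost $4m^2+lm/2$, and to $d$ with probability $1/2$ at cost $0$.

4. Put $s_i=H-m(2i-1)-\frac12$ and $s^*=8m(m-1)+s_1/(2m)$. Attach $x_0$ to $u_0$ as in Lemma 3.2, with $\sigma=s^*/2$.

LEMMA 4.1. *Let $1\le i\le m$ and $j=2i-1$. For $s$ near $s_i$,*
$$W_n(d,s)=\frac{m\,i(i-1)}{m+1}+(H-mj-s)\,y_i,\qquad\text{where }y_i=\frac{2m+1}{2H}\Big(j-\frac1j\Big).$$

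*Proof.* With $n$ steps left, the total cost of action 1 is uniform on the $m$ odd multiples of $m+1$ in $[0,H]$. That of action 2 is uniform on the $m+1$ odd multiples of $m$ in $[0,H]$. Hence
$$Q_n(d,y,1)=(H-(m+1)j)\,y+\frac{(m+1)i(i-1)}{m}\quad\text{on }\Big[\frac{i-1}m,\frac im\Big],$$
$$Q_n(d,y,2)=(H-mj)\,y+\frac{m\,i(i-1)}{m+1}\quad\text{on }\Big[\frac{i-1}{m+1},\frac i{m+1}\Big].$$

The two lines meet at $\frac{(2m+1)i(i-1)}{m(m+1)j}=y_i$. This point lies in $[\frac{i-1}m,\frac i{m+1}]$, since both inequalities follow from $i\le m+1$ after clearing denominators. By concavity, both lines majorize $V_n(d,\cdot)$, and both touch it at $y_i$. Therefore $y_i$ maximizes $V_n(d,y)-sy$ whenever $s$ lies between their slopes. The threshold $s_i$ lies strictly between them. ∎

*Proof of Theorem 2.1.* Expand $W_{2n+1}(u_0,s^*)$ by Lemma 3.1 until the process reaches $d$ or the horizon ends. After $\tau$ moves within $\{u_0,u_1\}$, with outcomes $l_0,\dots,l_{\tau-1}$, the difference between $s^*$ and the accumulated discounted cost is
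$$\Delta=4m^2(2^{1-\tau}-2^{1-n})+\frac{s_1}{2m}-\kappa,\qquad \kappa=\frac m2\sum_{t<\tau}l_t2^{-t}\in[0,m).$$
If the next move is to $d$, the path contributes its probability times $2^{-\tau-1}W_{2n-\tau}(d,2^{\tau+1}\Delta)$.

Let $\mathcal R$ be the ring of rationals whose denominators contain only primes dividing $2(m+1)$. Since $m<s_1/(2m)<m+1$, there are three cases.

- If $\tau<n$, the threshold at $d$ exceeds $8m^2$, which bounds all total costs from $d$. By (4), the contribution vanishes near $s^*$.
- If $\tau>n$, then $\Delta<-4m+m+1<0$. By (4), the contribution belongs to $\mathcal R$ and is affine near $s^*$, with slope minus the probability of the path. This case includes paths that never reach $d$. Its total probability is $1/(2m)$.
- If $\tau=n$, then $\kappa$ takes each value $i-1\in\{0,\dots,m-1\}$ on one path, of probability $1/(2m^2)$. The threshold at $d$ is $s_i$, and $n$ steps remain.

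Put
$$Y=\sum_{i=1}^my_i=\frac{2m+1}{2H}\Big(m^2-\sum_{i=1}^m\frac1{2i-1}\Big).$$
By Lemmas 3.2 and 4.1, Nature's optimal first move is unique, and
$$V_N(x_0,1/2)\in\frac{Y}{64m^3}+\mathcal R,\qquad y_{u_0}=\frac{Y}{2m^2}+\frac1{2m}.$$

Let $p$ be a prime with $m+1<p<2m$. It divides exactly one of $1,3,\dots,2m-1$, and it divides neither $2m+1$ nor $2H$. Thus $p$ divides the reduced denominators of $Y$, of $V_N(x_0,1/2)$ and of $y_{u_0}$. By the prime number theorem, the product of these primes is $e^{(1+o(1))m}$, which exceeds $2^m$ for large $m$. This proves (a) and (b).

Every trajectory has a probability with denominator dividing $4^N(m+1)$, and a dyadic total cost with $O(N)$ digits. This gives (c). The converse follows from Lemma 3.3(b). ∎

With an infinite horizon, one of the two distributions can be continuous. The crossing points then involve square roots.

**Construction 2: Infinite-Horizon MDP**

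Input: $n\ge1$. Put $J=2^n$, $m=2J$, $k=16J$, $H=km$ and $\beta=1/2$.

1. At $d$, action 1 pays $1$ and starts an endless sequence of fair tosses, each costing $0$ or $H/2$. Its discounted cost is uniform on $[1,1+H]$.

2. Action 2 has discounted cost $k\xi$, where $\xi$ is a uniform element of $\{0,\dots,m-1\}$ plus an independent fair bit. It uses $n+2$ tosses, with separate states for each toss, and ends at $z$.

3. From $x$, make $n$ tosses and enter $d$ at time $n+1$. Choose the costs so that their discounted sum is $2^{-n-1}k(i-1)$, with $i$ uniform on $\{1,\dots,J\}$.

4. Put $s_i=H-ki-1$. Attach $x_0$ to $x$ as in Lemma 3.2, with $\sigma=2^{-n-2}s_1$.

*Proof of Theorem 2.2.* For $1\le i\le J$ and $|Hy-ki|\le k/2$,
$$Q_\infty(d,y,1)=y+H\Big(y-\frac{y^2}2\Big),\qquad Q_\infty(d,y,2)=(H-ki)y+\frac{(ki)^2}{2H}.$$
These are equal when $(Hy-ki)^2=2Hy$, in particular at
$$y_i=(ki+1+\rho_i)/H,\qquad\rho_i=\sqrt{2ki+1}.$$
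This point is in the stated range because $k\ge8i+4$. The two slopes at $y_i$ are $H-ki-\rho_i$ and $H-ki$, and $s_i$ lies between them. As in Lemma 4.1, $W_\infty(d,s_i)=(ki)^2/(2H)+y_i$. Lemmas 3.1 and 3.2 now give
$$V_\infty(x_0,1/2)=a+b\sum_{i=1}^J\rho_i$$
with rational $a$ and rational $b>0$.

The field $\mathbb Q(\rho_1,\dots,\rho_J)$ is Galois of degree $2^\nu$, where $\nu$ is the rank over $\mathbb F_2$ of the integers $2ki+1$ modulo rational squares. A nontrivial automorphism changes the signs of some $\rho_i$ and so strictly decreases their sum. Hence the sum generates the field and has degree $2^\nu$.

Let $p\le J/2$ be an odd prime. Since $2k$ is a power of two, $p$ divides $2ki+1$ for some $i\in\{1,\dots,p\}$. At least one of $2ki+1$ and $2k(i+p)+1$ is then divisible by $p$ exactly once. So if a basis modulo squares is chosen among our integers, $p$ divides one of its $\nu$ members. It follows that
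$$\prod_{3\le p\le J/2}p\le(32J^2+1)^\nu,$$
and the prime number theorem gives $\nu=\Omega(J/n)$.

Finally, there are finitely many nonrandomized policies. Under each of them, $Z_\infty$ is a finite rational mixture of rational point masses and uniform distributions on intervals with rational endpoints. Such a mixture has a rational median and a rational $CVaR_{1/2}$. ∎

## 5. CVAR VALUE ITERATION: CHARACTERIZATION OF VALUES

The MDPs constructed in this section have $\beta=1$ and are acyclic apart from $z$. The horizon is the number of states, and we omit it from the notation. By Lemma 3.1:

- a chance state realizes any mixture $\sum_ip_iW(x_i,\cdot-c_i)$, with intermediate states inserted if a successor is repeated;
- a decision state realizes $\mathrm{conv}\min\{W(x_1,\cdot),W(x_2,\cdot)\}$;
- multiplying all costs by $\gamma$ replaces $W(x,s)$ by $\gamma W(x,s/\gamma)$.

We store a table of integers as a small perturbation of a convex function, and then use (5) to divide each entry by its index.

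A *program* is a sequence $f_1,\dots,f_T$ of functions on $\mathbb Z$. The function $f_1$ is the indicator of $\{1\}$. Each later one is $f_a(\cdot-c)$, $f_a+f_b$ or $\min\{f_a,f_b\}$, for earlier indices $a,b$ and an integer $c\ge0$ written in binary. Let $C$ be the largest shift and put $m_t=2+(t-1)C$. Then $0\le f_t\le2^{t-1}$, and $f_t$ vanishes outside $\{1,\dots,m_t-1\}$.

The next lemma encodes Boolean choices in a binary cost, an idea also used in [7].

LEMMA 5.1. *Let $J=2^n$, where $n$ is polynomial in $|w|$. Let $F(w,j)\in\{0,\dots,J\}$, $1\le j\le J$, be computable in polynomial space. From $w$ one can construct in polynomial time a program and a power of two $S$ such that $SJ<m_T$ and $f_T(Sj)=F(w,j)$ for all $j$.*

*Proof.* The reduction of [13] expresses a polynomial-space predicate of $(w,j)$ by a prenex quantified Boolean formula, built from $w$ in polynomial time, whose free variables are the digits of $j-1$. Apply it to each binary digit of $F$. We may assume that all these formulas have $q$ quantified variables and that only variables are negated.

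Put $S=2^q$. Encode an assignment by an integer $k\in[0,SJ)$. Its low digits $k_0,\dots,k_{q-1}$ are the quantified variables, innermost first, and its other digits encode $j-1$. The truth value at $k$ is stored at position $1+k$.

Starting from $f_1$, the operations $f\mapsto f+f(\cdot-2^l)$, $l=0,\dots,q+n-1$, produce the indicator $e$ of $\{1,\dots,SJ\}$. In particular $SJ<m_T$. Omitting operation $l$ gives the literal $k_l=0$, and a further shift by $2^l$ gives the literal $k_l=1$. Conjunction is $\min\{f,g\}$, and disjunction is $\min\{f+g,e\}$.

For $l=0,\dots,q-1$, eliminate the quantifier on $k_l$ by taking the conjunction or disjunction of $f$ and $f(\cdot-2^l)$. By induction, the result is correct at all $k$ with $k_0=\dots=k_l=1$. The final truth value is therefore stored at position $1+S(j-1)+(S-1)=Sj$. Repeated doubling and addition assemble the digits of $F$. ∎

Extend each $f_t$ linearly between integers. For integers $0\le a\le b$, put
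$$B_{a,b}(s)=\frac12\sum_{k=a}^{b-1}\big[(k-s)_++(k+1-s)_+\big].$$
Then $B_{a,b}+B_{b,c}=B_{a,c}$, and $B_{0,m}(i)=(m-i)^2/2$ for $i=0,\dots,m$.

For $a<b$, the function $B_{a,b}/(b-a)$ is realized by a total cost equal to a uniform element of $\{a,\dots,b-1\}$ plus a fair bit. This needs a number of states polynomial in $\log b$: split the range into blocks whose lengths are distinct powers of two, draw a block, and toss coins.

LEMMA 5.2. *Given a program and a rational $\eta\in(0,1]$, one can construct in polynomial time an MDP with integer costs and states $x_1,\dots,x_T$ such that*
$$m_tW(x_t,\cdot)=B_{0,m_t}+\eta2^{-t}f_t.$$

*Proof.* State $x_1$ pays $0,1,2$ with probabilities $\frac{1+\eta}4,\frac{1-\eta}2,\frac{1+\eta}4$. For $a<t$, $0\le c\le C$ and $\lambda\in(0,1]$, a chance state realizes
$$\frac{\lambda m_aW(x_a,\cdot-c)+(1-\lambda)B_{c,c+m_a}+B_{0,c}+B_{c+m_a,m_t}}{m_t}=\frac{B_{0,m_t}+\lambda\eta2^{-a}f_a(\cdot-c)}{m_t}.\tag{6}$$

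For a shift, use (6) with $\lambda=2^{a-t}$. For a sum, apply (6) to each operand $f_a$ with $c=0$ and $\lambda=2^{a-t+1}$, and mix the two results equally.

For a minimum, apply (6) to each operand with $c=0$ and $\lambda=2^{a-t}$, and join the results by a decision state. Their minimum majorizes $(B_{0,m_t}+\eta2^{-t}f_t)/m_t$ and equals it at the integers. It remains to check that this function is convex. The slope of $B_{0,m_t}$ increases by $1$ at each of $1,\dots,m_t-1$. The slope of $\eta2^{-t}f_t$ can decrease only at these points, and by at most $2\eta2^{-t}\max f_t\le1$. ∎

LEMMA 5.3. *Given a program and powers of two $S,J$ with $SJ<m_T$, one can construct in polynomial time an MDP with integer costs, an even integer $\sigma\ge2$ and an integer $I_0\ge0$ such that*
$$V(x_0,y)=\sigma y+I_0+\sum_{j=1}^J\frac{f_T(Sj)}j,\qquad y\in[1/4,3/4].$$

*Proof.* Put $m=m_T$, $f=f_T$, $H=m(m+1)$ and
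$$P(s)=\frac{(H-s)^2}{2H},\qquad\delta=\frac{2^{-T}}{2H}.$$
Then $0\le\delta f\le1/(2H)$.

Apply Lemma 5.2 with $\eta=1/(2(m+1)^2)$ and multiply all costs by $m+1$. This realizes a function $g_1$ with knots $(m+1)i$, $0\le i\le m$, at which it equals $P+\delta f(i)$. Also realize $g_2(s)=mB_{0,m+1}(s/m)/(m+1)$. Its knots are $mi$, $0\le i\le m+1$, and it equals $P$ there. Both functions are linear between knots, with slope $-1$ for $s<0$ and slope $0$ for $s>H$. Let a decision state $d$ choose between them.

Fix $1\le i<m$ and consider the affine function
$$\ell(s)=P(s)+(s-mi)\Big[\frac{\delta f(i)}i-\frac{s-(m+1)i}{2H}\Big].$$
It equals $g_2$ at $mi$ and $g_1$ at $(m+1)i$. It is at most $P$ for $s\le mi$ and for $s\ge(m+1)i+1$. The interval $(mi,(m+1)i]$ contains no knot of $g_2$, and its only knot of $g_1$ is the right endpoint. So $\ell$ lies below each of $g_1,g_2$ at all knots of that function. The slope of $\ell$ is
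$$-1+\frac{(2m+1)i}{2H}+\frac{\delta f(i)}i\in[-1,0],$$
hence $\ell\le\min\{g_1,g_2\}$ everywhere. It follows that $W(d,\cdot)=\ell$ on $[mi,(m+1)i]$. In particular,
$$2H\,W(d,mi+1)=(H-mi-1)^2+i-1+2^{-T}\frac{f(i)}i.\tag{7}$$

From a state $x$, use fair tosses to pay $mS(J-j)$, with $j$ uniform on $\{1,\dots,J\}$, and then enter $d$. For $\sigma_0=mSJ+1$,
$$W(x,\sigma_0)=\frac1J\sum_{j=1}^JW(d,mSj+1).$$
Attach $x_0$ to $x$ as in Lemma 3.2 with cost $\sigma_0$, and multiply all costs by $\Gamma=8HJS2^T$. By (7), the claim holds with
$$\sigma=\Gamma\sigma_0,\qquad I_0=S2^T\sum_{j=1}^J\big[(H-mSj-1)^2+Sj-1\big].$$
The summand is quadratic in $j$, so $I_0$ is computable in polynomial time. ∎

*Proof of Theorem 2.3.* Suppose that instances are constructed from $w$ in polynomial time. By Lemma 3.3(b), the denominators of their values divide $\Lambda(2^n)$ for some polynomial $n$. The number $\Lambda(2^n)$ is a product of prime powers that can be listed in polynomial space. Together with Lemma 3.3(c), this shows that the fractional parts are admissible.

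Conversely, let $r=u/\Lambda$ be admissible, with $J=2^n$ and $\Lambda=\Lambda(J)$. If $j\ge2$ is the largest power of some prime that does not exceed $J$, define $F(j)\in\{0,\dots,j-1\}$ by
$$F(j)\,\Lambda/j\equiv u\pmod j.$$
Put $F(j)=0$ for the other $j\in\{2,\dots,J\}$. By the Chinese remainder theorem, $r-\sum_{j\ge2}F(j)/j$ is an integer, and it lies in $[1-J,0]$. Let $F(1)$ be this integer plus $J$.

Then $F$ takes values in $\{0,\dots,J\}$, is computable in polynomial space, and satisfies $\sum_jF(j)/j=J+r$. Lemmas 5.1 and 5.3 give (3) with $I=I_0+J$. ∎

*Proof of Corollary 2.4.* Write $\Lambda=\Lambda(2^n)$. By the prime number theorem, $\Lambda>2^{2^n}$ for large $n$.

(a) Take (3) with $r=1-1/\Lambda$, and put $K=I+1$. Add a state $x$ with three actions. The first pays $\sigma+2K$ and stops. The second moves to $x_0$ at no cost. The third pays $2\sigma+4K$ with probability $1/4$, pays nothing otherwise, and stops. On $[1/4,3/4]$ their Q-functions are
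$$(\sigma+2K)y,\qquad\sigma y+K-1/\Lambda,\qquad\sigma/2+K.$$
The second is minimal exactly on $[\frac12-\frac1{2K\Lambda},\frac12+\frac1{\sigma\Lambda}]$. This is a maximal linear segment of $V(x,\cdot)$, of length at most $1/\Lambda$.

The number $V^{st}(x,1/2)$ lies between $V(x,1/2)=\sigma/2+K-1/\Lambda$ and the integer $\sigma/2+K$. By Lemma 3.3(a), its denominator is less than $\Lambda$ for large $n$. It therefore equals this integer, and the gap is exactly $1/\Lambda$.

(b) Both problems are in PSPACE by Lemma 3.3(c). Given a language $\mathcal L$ in PSPACE, put $n=|w|+2$. Let $r(w)=1/2$ for $w\in\mathcal L$, and $r(w)=1/2-1/\Lambda$ otherwise. This family is admissible. Add to the MDP in (3) a state with two actions: move to $x_0$ at no cost, or pay $\sigma+2I+1$ and stop.

At $\alpha=1/2$, stopping is optimal exactly when $w\in\mathcal L$. In that case it also attains the static optimum, so $V=V^{st}$. If $w\notin\mathcal L$, the denominator of $V$ is at least $\Lambda/2$, so $V\ne V^{st}$ for all long $w$ by Lemma 3.3(a). The reduction treats the finitely many short words separately. ∎

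The MDPs of this section can be converted to any fixed rational $\beta\in(0,1)$, with a finite or infinite horizon. It suffices to include the time before absorption in the state and to divide the costs at time $t$ by $\beta^t$. In Theorem 2.1 the transition graph is fixed, but the costs and one transition distribution depend on $N$. We do not know whether the number of digits can grow exponentially for a single fixed MDP.
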